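# Spectral estimation of bounded measurable diffusion tensors at a fixed lag

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary reversible diffusion with conormal reflection in a known bounded Lipschitz domain is observed exactly at $N+1$ times separated by a known fixed lag. Its symmetric diffusion tensor and invariant density are unknown, and are assumed only to be measurable with positive upper and lower bounds. We fit the weak eigenfunction equations to the eigenpairs of a transition-count matrix and prove a local oracle inequality. Almost surely, the estimated tensor converges almost everywhere and in every $L^p$, $p<\infty$. Where the tensor is smooth, the fitted derivatives converge locally uniformly up to the boundary. With tuning based on the coefficient bounds, the $L^2$ risk over $H^s$ balls is $O((\log N)^{-s/2})$. We also prove lower bounds in dimension $d\ge3$ when the ellipticity ratio exceeds an absolute constant. For $0<s<1$ the minimax risk is then at least a power of $\log N$, with exponent tending to $-s/2$ as the ratio grows. In the same regime, with uniform invariant density and interior loss, no algebraic rate is attainable for $s<d/2$, while one is attainable for $s>d/2$.

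## 1 Question, model and contribution

Reiß asked whether the matrix coefficient of a diffusion can be recovered from empirical eigenpairs at a fixed observation lag [2]. A recent preprint [1, Theorem 2] proves almost sure consistency, without a rate, when the tensor, density and boundary are $C^\infty$ and the coefficient bounds are known. Its fit uses pointwise Hessians of eigenfunctions, which need not exist in a discontinuous medium. We remove the smoothness of the coefficients and study how much its absence costs.

Let $D\subset\mathbb R^d$, $d\ge2$, be a known bounded connected Lipschitz domain, and let $\Delta>0$ be known. The unknown measurable fields $S=S^T$ and $\mu$ satisfy

$$0<\ell I\le S\le\Lambda I,\qquad 0<c\le\mu\le C,\qquad \int_D\mu\,dx=1. \tag{1}$$

The reflected diffusion $X$ is the one associated with the Dirichlet form

$$\mathcal E(f,g)=\int_D\nabla f^TS\nabla g\,dx,\qquad f,g\in H^1(D), \tag{2}$$

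on $L^2(\mu)$. Its generator is $-A=\mu^{-1}\operatorname{div}(S\nabla\,\cdot)$ with the weak conormal boundary condition. We observe $Y_n=X_{n\Delta}$, $0\le n\le N$, in stationarity.

Let $u_k$ be an orthonormal eigenbasis of $A$, with eigenvalues $0=\gamma_0<\gamma_1\le\cdots$. Put $P=e^{-\Delta A}$ and $\kappa_k=e^{-\Delta\gamma_k}$. The equations to be fitted are

$$\int_D\nabla u_k^TS\nabla\varphi\,dx=\gamma_k\int_Du_k\varphi\mu\,dx,\qquad\varphi\in C_c^1(D). \tag{3}$$

Theorem 2 gives a spectral fit that is consistent for every pair satisfying (1), without knowledge of $\ell,\Lambda,c,C$. In the smooth model of [1], it recovers the tensor and its divergence uniformly on $\overline D$, where [1] has uniform convergence on interior compact sets. It also gives uniform rates for every positive Sobolev index.

Theorem 3 shows that slow rates are unavoidable for rough tensors when $d\ge3$ and $\Lambda/\ell$ is large. In that regime, the boundary between algebraic and slower interior rates is $s=d/2$. We prove no lower bound for $d=2$, for small $\Lambda/\ell$, or at $s=d/2$. We do not determine the exact minimax rate at a fixed ellipticity ratio.

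**Earlier work and attribution.** Identification of reversible generators at one lag is due to Hansen–Scheinkman [3]. Gobet–Hoffmann–Reiß [4] found algebraic minimax rates in one dimension. For scalar conductivities and uniform density in higher dimensions, Nickl [5] proved consistency with logarithmic rates in general. Alberti–Barnes–Jambhale–Nickl [6] improved this to the $L^1$ rate $N^{-(s-1)/(2s+2+d)}$. They assume a smooth convex domain, $s>\max(2+d/2,2d-1)$, and a conductivity known near the boundary.

Spectral residual fitting comes from Crommelin–Vanden-Eijnden [7], and a weak-form regression for the diffusion appears in [8]. Our count matrix is a standard Markov state model [9]. The use of cutoff quadratics and of functional calculus in place of eigenvector perturbation follows [1], and cutoffs are used similarly in [6]. Deterministic recovery of rough coefficients from solutions with prescribed sources is studied in [10, 11].

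The lower bounds use the separation of variables on Sol manifolds [12], the classical quotient of a torus onto the sphere, and Agmon's weighted energy method. Individual solutions with double exponential decay on cylinders are constructed in [13]. Here we need such decay for the angular part of all solutions at once. Section 6 uses the gain of regularity in harmonic coordinates, as in Owhadi–Zhang [14]. We know of no earlier fixed-lag consistency theorem for measurable tensors in $d\ge2$, and of no lower bound for this model that excludes all algebraic rates.

## 2 The weak spectral estimator

Constants in $\lesssim$ and $\asymp$, and the meaning of "large $N$", may depend on $D,\Delta$, the bounds in (1), and fixed parameters such as $r,\chi,s,R,E$ below. They never depend on the particular pair $(S,\mu)$. We write $B_t=B(0,t)$, $\|\cdot\|_2$ for the Lebesgue $L^2$ norm, and $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$.

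**Lemma 1 (Known-domain geometry).** *There are $K_D$ and $h_0\in(0,1]$, depending only on $D$, with the following property. For $x\in\overline D$ and $0<h\le h_0$, some $x_h\in h\mathbb Z^d$ satisfies $|x-x_h|\le K_Dh$ and $\overline B(x_h,h)\subset D$.*

*For $0<\eta\le1$, there is a Borel partition $D_1,\dots,D_m$ of $D$ with $|D_i|\asymp\eta^d$, $\operatorname{diam}D_i\le2\eta$, and*

$$\sum_i\min_{t\in\mathbb R}\int_{D_i}|f-t|^2dx\lesssim\eta^2\|f\|_{H^1(D)}^2. \tag{4}$$

*Proof.* By the uniform cone condition, $D\cap B(x,t)$ contains a ball of radius comparable to $t$ for $x\in\overline D$ and $t\le1$. This gives the first assertion.

For the second, take the Voronoi cells of a maximal $\eta$-separated set $\{c_i\}\subset D$. They satisfy $D\cap B(c_i,\eta/2)\subset D_i\subset\overline B(c_i,\eta)$, and the larger balls have bounded overlap. Extend $f$ to $H^1(\mathbb R^d)$ and sum the Poincaré inequalities on these balls. ∎

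We always take the lexicographically first admissible $x_h$. Set $\eta=N^{-1/(6d+3)}$ and $\epsilon=\eta^{1/2}$, and define

$$\widehat Q_{ij}=\frac1{2N}\sum_{n<N}\big[1_{D_i}(Y_n)1_{D_j}(Y_{n+1})+1_{D_j}(Y_n)1_{D_i}(Y_{n+1})\big],\qquad\widehat\pi_i=\sum_j\widehat Q_{ij}. \tag{5}$$

Let $\mu_N=\sum_i\widehat\pi_i1_{D_i}/|D_i|$. If some $\widehat\pi_i$ vanishes, retain no modes. Otherwise the symmetric matrix $(\widehat Q_{ij}/\sqrt{\widehat\pi_i\widehat\pi_j})$ is similar to a stochastic matrix. Let $v_k$ be its orthonormal eigenvectors and $\widehat\kappa_k\in[-1,1]$ its eigenvalues. For $\widehat\kappa_k>\epsilon$ put

$$\widehat u_k=\sum_iv_{ki}\widehat\pi_i^{-1/2}1_{D_i},\qquad\widehat\gamma_k=-\Delta^{-1}\log\widehat\kappa_k.$$

For a bandwidth $h\in(0,1]$, define a seminorm on pairs $(g,\varphi)\in L^2(D)\times C_c^1(D)$ by

$$\widehat{\mathcal R}(g,\varphi)^2=\sum_{\widehat\kappa_k>\epsilon}\frac1{1+h^2\widehat\gamma_k}\Big(\int_D\widehat u_k\,(g+\widehat\gamma_k\mu_N\varphi)\,dy\Big)^2. \tag{6}$$

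Fix an integer $r\ge0$, and let $\mathcal P$ be the space of symmetric matrix polynomials of degree at most $r$. Fix $\chi\in C_c^\infty(B_1)$ with $0\le\chi\le1$ and $\chi=1$ on $B_{1/2}$. Let $\mathcal F_x$ consist of the functions $\chi(y)y_i$ and $\chi(y)y_iy_j$, each composed with $y\mapsto(y-x_h)/h$. Write

$$|f|_x^2=h^{-d}\int_{B(x_h,h)}|f|^2dy.$$

The local fit is the linear least-squares solution

$$\widehat Z_x\in\arg\min_{Z\in\mathcal P}J_x(Z),\qquad J_x(Z)^2=\sum_{\varphi\in\mathcal F_x}\widehat{\mathcal R}\big(\operatorname{div}(Z\nabla\varphi),\varphi\big)^2, \tag{7}$$

with ties broken by minimal $|Z|_x$. Let $\widehat p_x$ minimize $\int\chi((y-x_h)/h)(\mu_N-p)^2dy$ over scalar polynomials $p$ of degree at most $r$.

The estimators are $\widehat S(x)=\widehat Z_x(x)$ and $\widehat\mu(x)=\widehat p_x(x)$. Their *fitted derivatives* at $x$ are the derivatives of these polynomials at $x$. Let $\widehat S^c$ be the pointwise Frobenius projection of $\widehat S$ onto $\{\ell I\le M\le\Lambda I\}$. When a bandwidth prescribed below exceeds $h_0$, use any fixed value for the estimators.

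The sum (6) does not depend on the bases chosen within eigenspaces. The estimators are jointly measurable because the counts (5) and the Borel map $x\mapsto x_h$ take finitely many values.

Give $H^s(D)$ the restriction norm from $H^s(\mathbb R^d)$. For $s,R>0$, let $\Theta(s,R)$ be the set of pairs satisfying (1) such that $\|S-M\|_{H^s(D)}\le R$ for some constant matrix $M$. No regularity of $\mu$ is imposed.

**Theorem 2 (Fixed-lag recovery of measurable tensors).** *Assume (1)–(2) and stationary exact observations. There are $K_0\ge1$ and $N_0$, depending only on $D,\Delta,r,\chi$ and the bounds in (1), such that the following holds for $N\ge N_0$ with probability at least $1-e^{-N^{1/4}}$. For all $K_0(\log N)^{-1/2}\le h\le h_0$ and all $x\in\overline D$,*

$$|\widehat Z_x-S|_x\lesssim\min_{Z\in\mathcal P}|Z-S|_x+\eta^{1/4},\qquad|\widehat p_x-\mu|_x\lesssim\min_{\deg p\le r}|p-\mu|_x+\eta^{1/4}. \tag{8}$$

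*(a) Take $h=(\log N)^{-1/3}$, which requires no knowledge of the bounds. Almost surely, $\widehat S\to S$ at every Lebesgue point of $S$ and in $L^p(D)$ for all $1\le p<\infty$. Suppose that $O\subset\mathbb R^d$ is open and that $S$ agrees on $D\cap O$ with a $C^k(O)$ function, $0\le k\le r$. Then, on the same event, the fitted derivatives of orders $0,\dots,k$ converge uniformly on compact subsets of $\overline D\cap O$. The same statements hold for $\widehat\mu$.*

*(b) Take $h=K_0(\log N)^{-1/2}$. For $0<s\le r+1$,*

$$\sup_{\Theta(s,R)}\mathbb E\|\widehat S^c-S\|_{L^2(D)}\lesssim(\log N)^{-s/2}.$$

In the smooth model, part (a) with $r=2$ recovers $S$, $\operatorname{div}S$, and $\mu$ with two derivatives, uniformly on $\overline D$. It therefore recovers the covariance $2S/\mu$ and the drift $(\operatorname{div}S)/\mu$ uniformly as well.

For the converse results, fix a closed ball $E\subset D$. Let $\Theta_0(s,R)$ be the part of $\Theta(s,R)$ where $\mu=1/|D|$. With the infimum taken over all estimators, put

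$$\mathcal M_N(s)=\inf_{\widetilde S}\sup_{\Theta_0(s,R)}\mathbb E\|\widetilde S-S\|_{L^2(E)}. \tag{9}$$

**Theorem 3 (Logarithmic risk and the threshold $d/2$).** *There is an absolute constant $K_*$ with the following property. Let $d\ge3$, $R>0$ and $\Lambda/\ell\ge K_*$, and set $\beta=(\Lambda/(K_*\ell))^{1/2}$.*

*(a) If $0<s<1$, then for large $N$*

$$(\log N)^{-s/2-d/\beta}\lesssim\mathcal M_N(s)\lesssim(\log N)^{-s/2}.$$

*(b) If $0<s<d/2$, then $N^q\mathcal M_N(s)\to\infty$ for every $q>0$.*

*(c) If $s>d/2$, then $\mathcal M_N(s)\lesssim N^{-q}$ for some $q>0$.*

*Part (c) extends to every $d\ge2$ and every ellipticity ratio. Given $0<\alpha<1$ and $R$, there are $q>0$ and an estimator with $\mathbb E\sup_E|\check S-S|\lesssim N^{-q}$, uniformly over pairs satisfying (1) and $\|S\|_{C^\alpha(\overline D)}+\|\mu\|_{C^\alpha(\overline D)}\le R$.*

The lower bounds also apply to the larger class and loss of Theorem 2(b). Thus, for $d\ge3$ and $s<1$, no exponent larger than $s/2$ is valid there for all ellipticity ratios, whatever the estimator.

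## 3 Residual control from the dependent observations

On a bounded Lipschitz domain, the forms (2) satisfy volume doubling and the scale-invariant Poincaré inequality, uniformly under (1). We use the following standard consequences [15, Chapters 2–3]. The spectral gap satisfies $\gamma_1\gtrsim1$. For $0<t\le1$, the kernel $p_t$ of $e^{-tA}$ relative to $\mu$ and the semigroup satisfy

$$p_t(x,y)\lesssim t^{-d/2}e^{-c_0|x-y|^2/t},\qquad\|e^{-tA}f\|_{C^{\alpha'}(E')}\lesssim t^{-\alpha'/2}\|f\|_\infty. \tag{10}$$

Here $c_0>0$ is uniform, $E'\subset D$ is any compact set, and $\alpha'>0$ is any sufficiently small exponent. The Hölder bound is needed only in Section 6. The kernel bound shows that $P:L^2(\mu)\to L^\infty$ is bounded. It also bounds the trace of $e^{-\Delta A/2}$, so

$$\sum_k\kappa_k(1+\gamma_k)^n\lesssim1\quad\text{for each fixed }n. \tag{11}$$

For $0<t<1$, the population version of (6) is

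$$\mathcal R_t(g,\varphi)^2=\sum_{\kappa_k>t}\frac1{1+h^2\gamma_k}\Big(\int_Du_k\,(g+\gamma_k\mu\varphi)\,dy\Big)^2.$$

**Lemma 4 (Empirical and population residuals).** *For large $N$ there is an event $\Omega_N$ of probability at least $1-e^{-N^{1/4}}$ on which, for all $h\in(0,1]$, $g\in L^2(D)$ and $\varphi\in C_c^1(D)$,*

$$\mathcal R_{2\epsilon}(g,\varphi)-e_N\le\widehat{\mathcal R}(g,\varphi)\le\mathcal R_{\epsilon/2}(g,\varphi)+e_N,\qquad e_N\lesssim\eta^{1/3}(\|g\|_2+\|\varphi\|_{C^1}). \tag{12}$$

*On the same event, $|\int\varphi(\mu_N-\mu)\,dy|\lesssim\eta\|\varphi\|_{C^1}$.*

*Proof.* We first use a martingale argument as in [16]. For a pair observable with $|F|\le1$, set

$$f(x)=\mathbb E[F(Y_0,Y_1)\mid Y_0=x]-\mathbb EF,\qquad G=\sum_{n\ge0}P^nf.$$

The spectral gap and the $L^2\to L^\infty$ bound give $\|G\|_\infty\lesssim1$. Since $G-PG=f$, the variables

$$F(Y_n,Y_{n+1})-\mathbb EF+G(Y_{n+1})-G(Y_n)$$

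are bounded martingale differences. By the Azuma–Hoeffding inequality, the empirical mean of $F$ deviates from $\mathbb EF$ by more than $N^{-1/3}$ with probability at most $2\exp(-c_1N^{1/3})$, for a uniform $c_1>0$ and large $N$.

Write $Q_{ij}=\mathbb E\widehat Q_{ij}$ and $\pi_i=\int_{D_i}\mu$. A union bound over $m^2+m\lesssim N$ observables gives the required probability for the event $\Omega_N$ on which

$$|\widehat Q_{ij}-Q_{ij}|\le\eta^{2d+1},\qquad|\widehat\pi_i-\pi_i|\le\eta^{2d+1}\qquad\text{for all }i,j. \tag{13}$$

Work on this event. The function $\theta=\sum_i(\widehat\pi_i/\pi_i)^{1/2}1_{D_i}$ satisfies $\|\theta-1\|_\infty\lesssim\eta^{d+1}$. The functions $\phi_k=\sum_iv_{ki}\pi_i^{-1/2}1_{D_i}$ are orthonormal in $L^2(\mu)$. Put $\widehat P=\sum_k\widehat\kappa_k\,\phi_k\otimes\phi_k$, and let $\Pi$ be the $L^2(\mu)$ projection onto step functions on the partition.

In the basis $\pi_i^{-1/2}1_{D_i}$, the operators $\widehat P$ and $\Pi P\Pi$ have entries $\widehat Q_{ij}/\sqrt{\widehat\pi_i\widehat\pi_j}$ and $Q_{ij}/\sqrt{\pi_i\pi_j}$. These differ by $O(\eta^{d+1})$, and $m\asymp\eta^{-d}$. Also, by (4) and (11),

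$$\|P-\Pi P\Pi\|_{HS}^2\le4\sum_k\kappa_k^2\|(I-\Pi)u_k\|_\mu^2\lesssim\eta^2.$$

Consequently

$$\|\widehat P-P\|_{HS}\lesssim\eta. \tag{14}$$

Every Lipschitz function $w$ on $[-1,1]$ satisfies $\|w(\widehat P)-w(P)\|_{HS}\le\operatorname{Lip}(w)\|\widehat P-P\|_{HS}$. Indeed, between an eigenvector $f$ of $\widehat P$ and an eigenvector $f'$ of $P$, with eigenvalues $t$ and $t'$, the two differences have entries $(w(t)-w(t'))\langle f,f'\rangle_\mu$ and $(t-t')\langle f,f'\rangle_\mu$.

For $t\in\{\epsilon/2,\epsilon\}$, let $w$ vanish below $t$, equal one above $2t$, and be linear in between. Define

$$w_1(\kappa)=w(\kappa)(1-h^2\Delta^{-1}\log\kappa)^{-1/2},\qquad w_2(\kappa)=-\Delta^{-1}w_1(\kappa)\log\kappa,$$

both equal to zero below $t$. Their Lipschitz constants are $O(\epsilon^{-1}\log(1/\epsilon))$, uniformly in $h$.

Let $\bar\varphi$ be the step function of Lebesgue cell averages of $\varphi$, so that $\|\varphi-\bar\varphi\|_\infty\lesssim\eta\|\varphi\|_{C^1}$. Direct substitution gives

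$$\int\widehat u_kg\,dy=\langle\phi_k,g/(\theta\mu)\rangle_\mu,\qquad\int\widehat u_k\mu_N\varphi\,dy=\langle\phi_k,\theta\bar\varphi\rangle_\mu.$$

If the sharp spectral cutoffs are replaced by the weight $w^2$, the two residuals therefore become

$$\big\|w_1(\widehat P)(g/(\theta\mu))+w_2(\widehat P)(\theta\bar\varphi)\big\|_\mu\quad\text{and}\quad\big\|w_1(P)(g/\mu)+w_2(P)\varphi\big\|_\mu.$$

By (14), they differ by $O(\eta^{1/2}\log(1/\eta))(\|g\|_2+\|\varphi\|_{C^1})$. Since $1_{\{\kappa>2t\}}\le w\le1_{\{\kappa>t\}}$, the two choices of $t$ give the two sides of (12).

The last assertion follows from (13) and the identity

$$\int\varphi(\mu_N-\mu)\,dy=\sum_i(\widehat\pi_i-\pi_i)\bar\varphi|_{D_i}+\int(\bar\varphi-\varphi)\mu\,dy.\qquad∎$$

## 4 Deterministic reconstruction without smoothness

The retained modes reach generator eigenvalues of order $\log N$. We now show that they suffice to resolve the tensor at the spatial scale $(\log N)^{-1/2}$, however rough it is.

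**Proposition 5 (Weak residual bound and excitation).** *For $\varphi\in C_c^1(D)$ and $V\in C_c^1(D;\mathbb R^d)$,*

$$\mathcal R_t(\operatorname{div}V,\varphi)\le\ell^{-1/2}h^{-1}\|S\nabla\varphi-V\|_2. \tag{15}$$

*If $h\le h_0$ and $h^2\log(1/t)$ exceeds a sufficiently large constant, then for all $x\in\overline D$ and $Z\in\mathcal P$,*

$$\max_{\varphi\in\mathcal F_x}\mathcal R_t\big(\operatorname{div}(Z\nabla\varphi),0\big)\gtrsim h^{d/2-2}|Z|_x. \tag{16}$$

*Proof.* Integration by parts and (3) give

$$\int u_k(\operatorname{div}V+\gamma_k\mu\varphi)\,dy=\int\nabla u_k\cdot(S\nabla\varphi-V)\,dy. \tag{17}$$

This vanishes for $k=0$. For $k\ge1$ the fields $\gamma_k^{-1/2}S^{1/2}\nabla u_k$ are orthonormal in $L^2(D;\mathbb R^d)$. Bessel's inequality and $\gamma_k/(1+h^2\gamma_k)\le h^{-2}$ prove (15).

For (16), put $g_\varphi=\operatorname{div}(Z\nabla\varphi)$. The identities

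$$\operatorname{div}(Z\nabla y_i)=(\operatorname{div}Z)_i,\qquad\operatorname{div}(Z\nabla(y_iy_j))=2Z_{ij}+y_i(\operatorname{div}Z)_j+y_j(\operatorname{div}Z)_i$$

show that $Z\mapsto(g_\varphi)_\varphi$ is injective on $\mathcal P$. Equivalence of norms in finite dimensions and scaling give

$$\max_\varphi\|g_\varphi\|_2\asymp h^{d/2-2}|Z|_x,\qquad\max_\varphi\|\nabla g_\varphi\|_2\lesssim h^{d/2-3}|Z|_x. \tag{18}$$

Let $g$ be a $g_\varphi$ of largest norm, so that $\mathcal E(g,g)\lesssim h^{-2}\|g\|_2^2$. Put $\Gamma=\Delta^{-1}\log(1/t)$, and split the Parseval sum for $\|g\|_2^2=\langle g/\mu,g\rangle_\mu$ at $\gamma_k=\Gamma$. The Cauchy–Schwarz inequality gives

$$\begin{aligned}\|g\|_2^2&\le\mathcal R_t(g,0)\big(\|g\|_\mu^2+h^2\mathcal E(g,g)\big)^{1/2}+\|g/\mu\|_\mu\big(\mathcal E(g,g)/\Gamma\big)^{1/2}\\&\lesssim\mathcal R_t(g,0)\|g\|_2+(h^2\Gamma)^{-1/2}\|g\|_2^2.\end{aligned}$$

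When $h^2\Gamma$ is large, the last term can be absorbed. This proves (16). ∎

*Proof of Theorem 2.* Work on $\Omega_N$. Since $\log(1/(2\epsilon))\asymp\log N$, we can choose $K_0$ so that (16) applies with $t=2\epsilon$. Fix $Z\in\mathcal P$. Then

$$h^{d/2-2}|\widehat Z_x-Z|_x\lesssim\max_{\varphi\in\mathcal F_x}\widehat{\mathcal R}\big(\operatorname{div}((\widehat Z_x-Z)\nabla\varphi),0\big)\le J_x(\widehat Z_x)+J_x(Z)\le2J_x(Z).$$

The first inequality uses (12) and (16). By (18), the error in (12) is $O(\eta^{1/3})$ times the left side, and is absorbed for large $N$. By (12), (15) and (18),

$$J_x(Z)\lesssim h^{d/2-2}|S-Z|_x+\eta^{1/3}\big(h^{d/2-2}|Z|_x+h^{-1}\big).$$

Now $|Z|_x\lesssim|S-Z|_x+1$ and $h^{-1}\le(\log N)^{1/2}$. Hence $|\widehat Z_x-Z|_x\lesssim|S-Z|_x+\eta^{1/4}$, which proves the first half of (8).

For the density, put $\chi_x=\chi((\cdot-x_h)/h)$ and $f=\widehat p_x-p$. The normal equations and Lemma 4 give

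$$h^d|f|_x^2\lesssim\int\chi_xf^2=\int\chi_xf(\mu_N-p)\lesssim h^d|f|_x|\mu-p|_x+\eta h^{-1}|f|_x.$$

This proves the second half.

Because $|x-x_h|\le K_Dh$, equivalence of norms on polynomials now yields

$$h^j|\nabla^j(\widehat Z_x-Z)(x)|\lesssim|S-Z|_x+\eta^{1/4},\qquad 0\le j\le r,\quad Z\in\mathcal P. \tag{19}$$

(a) By Borel–Cantelli, $\Omega_N$ occurs for all large $N$ almost surely, and the chosen bandwidth is eventually admissible. Taking $Z=0$ in (19) bounds $\widehat S$ uniformly. At a Lebesgue point $x$, take $Z=S(x)$. Boundedness of $S$ and the inclusion $B(x_h,h)\subset B(x,(K_D+1)h)$ give $|S-S(x)|_x\to0$. Thus $\widehat S(x)\to S(x)$, and dominated convergence gives the $L^p$ limits.

In the $C^k$ case, let $Z$ be the Taylor polynomial of order $k$ at $x$. The right side of (19) is then $o(h^k)$, uniformly on the stated compact sets. The argument for $\mu$ is the same.

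(b) On $\Theta(s,R)$ we have $\|S\|_{H^s(D)}\lesssim1$. Extend $S$ to $\mathbb R^d$ and split it at Fourier frequency $1/h$ as $S'+S''$, with

$$h^{r+1}\|\nabla^{r+1}S'\|_2+\|S''\|_2\lesssim h^s.$$

Use in (19) the Taylor polynomial $Z_x$ of $S'$ at $x$, of order $r$. This gives

$$|\widehat S(x)-S(x)|\lesssim|S''(x)|+|S''|_x+|S'-Z_x|_x+\eta^{1/4}.$$

Enlarge the averaging balls to $B(x,(K_D+1)h)$. Fubini's theorem and the integral Taylor remainder bound the $L^2(dx)$ norm of the right side by $O(h^s+\eta^{1/4})$. Projection does not increase the error, and it keeps the error bounded off $\Omega_N$. Taking expectations finishes the proof. ∎

The choice $Z=S(x)$ also gives risk $O((\log N)^{-1/4})$ over balls of $BV(D)$, because the zero extension of such a bounded tensor satisfies $\|S(\cdot+v)-S\|_2^2\lesssim|v|$. This covers piecewise constant tensors with interfaces of bounded total area.

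## 5 Nearly indistinguishable tensors

Let $d\ge3$. We construct a uniformly elliptic tensor for which all low eigenfunctions are almost invariant under a rotation group near one point. Diffusivity added along the orbits is then almost undetectable.

Consider the lattice $\mathbb K=\{(i+j\sqrt2,\,i-j\sqrt2):i,j\in\mathbb Z\}$. Every nonzero $k\in\mathbb K$ satisfies $|k_1k_2|=|i^2-2j^2|\ge1$. Put

$$\mathbb L=\{\xi:k\cdot\xi\in2\pi\mathbb Z\text{ for all }k\in\mathbb K\},\qquad\mathbb T=\mathbb R^2/\mathbb L,\qquad T_z=\operatorname{diag}(e^z,e^{-z}).$$

For $z_0=\log(3+2\sqrt2)$, the matrix $T_{z_0}$ maps each of the lattices $\mathbb K$ and $\mathbb L$ onto itself.

**Lemma 6 (Periodic stirring of the sphere).** *There are continuous surjections $\Phi_z:\mathbb T\to\mathbb S^2$, $z\in\mathbb R$, with the following properties.*

*(i) The map $\Phi_z$ identifies exactly $\xi$ and $-\xi$, and carries normalized Haar measure to normalized area. Away from the four points with $\xi=-\xi$, it is smooth in $(z,\xi)$ and a local diffeomorphism in $\xi$. The four branch values depend smoothly on $z$.*

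*(ii) The tangent fields defined at $\omega=\Phi_z(\xi)$ by*

$$a(z,\omega)=d\Phi_z(\xi)\,T_z^{-2}\,d\Phi_z(\xi)^T,\qquad b(z,\omega)=\partial_z\Phi_z(\xi)$$

*are $z_0$-periodic in $z$. The fields $a,a^{-1},b$ are bounded, and $\operatorname{div}_\omega b=0$ weakly. The first derivatives of $a$ and $b$ in $(z,\omega)$ are bounded by a constant divided by the distance from $\omega$ to the branch values.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. The lattice $T_z\mathbb L$ is periodic in $z$. Its Weierstrass function $\wp_z$ maps $\mathbb C/T_z\mathbb L$ onto the Riemann sphere, identifies exactly opposite points, and has simple branching at the four half periods. Near a half period $p$,

$$\wp_z(p+w)=G_z(w^2),$$

where $G_z$ is a local diffeomorphism depending smoothly on $z$.

Choose a fixed radius $t_0$ so small that the discs of this radius about the half periods are disjoint for all $z$. Take $f$ smooth on $(0,t_0]$ with $f'>0$, $f(t)=\sqrt t$ near zero, and $f(t)=t$ near $t_0$. Precompose $\wp_z$ with the homeomorphism that equals $p+w\mapsto p+f(|w|)w/|w|$ on these discs and the identity elsewhere. This homeomorphism commutes with negation. The resulting map $\Psi_z$ is periodic in $z$, and near each half period it has the form

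$$\Psi_z(p+w)=G_z(W(w)),\qquad W(w)=w^2/|w|.$$

The map $W$ preserves the radius and doubles the angle. It therefore carries Lebesgue measure to Lebesgue measure, and its differential has singular values $1$ and $2$.

It follows that the image of normalized Haar measure under $\Psi_z$ has a positive density that is smooth in $(z,\omega)$, including at the branch values. Moser's theorem [17] gives diffeomorphisms $m_z$ of $\mathbb S^2$ carrying this measure to normalized area. If its vector field is obtained from the mean-zero solution of the Poisson equation, then $m_z$ is smooth and periodic in $z$. Set $\Phi_z(\xi)=m_z(\Psi_z(T_z\xi))$. This proves (i).

Evenness of $\Phi_z$ makes $a$ and $b$ well defined. The relation $\Phi_{z+z_0}=\Phi_z\circ T_{z_0}$ makes them periodic. In the moving chart $m_z\circ G_z$ at a branch value, $a$ equals $dW\,dW^T$. In the same chart, $b$ is a smooth field plus $dW(w)\operatorname{diag}(1,-1)w$. As functions of the chart variable $W(w)$, these two expressions are smooth away from zero and homogeneous of degrees $0$ and $1$. Compactness of one period now gives all the bounds.

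Finally, for a smooth $f$ on the sphere, $\int_{\mathbb T}f(\Phi_z(\xi))\,d\xi$ is independent of $z$. Differentiating gives $\int b\cdot\nabla_\omega f\,d\omega=0$. ∎

Write $x=(\rho\omega,x'')\in\mathbb R^3\times\mathbb R^{d-3}$ and $y=(\rho,x'')$. Then $|y|=|x|$ and $|\nabla u|^2=|\nabla_yu|^2+\rho^{-2}|\nabla_\omega u|^2$. For $\beta\ge1$, put $z=-\beta\log|y|$ and define a symmetric tensor $S_\beta$ by

$$\nabla u^TS_\beta\nabla u=\big|\nabla_yu+(b\cdot\nabla_\omega u)\nabla_yz\big|^2+\beta^2\rho^{-2}\nabla_\omega u^Ta\nabla_\omega u. \tag{20}$$

Since $|\nabla_yz|\le\beta/\rho$, we have

$$K_1^{-1}I\le S_\beta\le K_1\beta^2I, \tag{21}$$

where $K_1\ge1$ depends only on the bounds for $a,a^{-1},b$ and is therefore absolute. We set $K_*=2K_1^2$.

The tensor is invariant under dilation by $e^{z_0/\beta}$. It is smooth outside a closed set $\Sigma$, consisting of $\{\rho=0\}$ and four submanifolds of codimension two. Closed sets of zero $(d-1)$-dimensional measure are removable for $W^{1,p}$, since almost every line parallel to a coordinate axis misses them. By Lemma 6(ii), for $1\le p<2$,

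$$\int_{\mathbb S^2}|\nabla S_\beta|^pd\omega\lesssim\rho^{-p}.$$

The volume element is $\rho^2dy\,d\omega$, so $S_\beta\in W^{1,p}_{\rm loc}(\mathbb R^d)$ for these $p$.

**Proposition 7 (Loss of angular dependence).** *Let $u\in H^1(B_1)$ be a weak solution of $-\operatorname{div}(S_\beta\nabla u)=\lambda u$ with $0\le\lambda\le1$. For $0<\sigma\le e^{-1/\beta}$,*

$$\int_{B_\sigma}\rho^{-2}|\nabla_\omega u|^2dx\lesssim\exp\big(-\tfrac12\sigma^{-\beta/2}\big)\int_{B_1}\rho^{-2}|\nabla_\omega u|^2dx. \tag{22}$$

*Proof.* Set $U(y,\xi)=u(\rho\Phi_{z(y)}(\xi),x'')$. Lebesgue measure corresponds to a constant multiple of $\rho^2dy\,d\xi$. By the chain rule, (20) becomes

$$|\nabla_yU|^2+\beta^2\rho^{-2}|T_z^{-1}\nabla_\xi U|^2.$$

Outside $\Sigma$ this change of variables is a smooth double covering. The exceptional sets on both sides are removable. Thus $H^1(B_1)$ corresponds to the weakly differentiable functions $U$ that are even in $\xi$ and have finite $L^2$ norm and energy.

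Expand $U$ in the normalized cosines $\cos(k\cdot\xi)$, $k\in\mathbb K/\pm$, with coefficients $U_k(y)$. The energy is diagonal in this basis. For $k\ne0$ the corresponding potential is

$$W_k=\beta^2\rho^{-2}V_k(z),\qquad V_k(z)=k_1^2e^{-2z}+k_2^2e^{2z}\ge2.$$

In particular $W_k\ge2\lambda$ on $|y|<1$.

Let $z_*=\beta\log(1/\sigma)\ge1$. Define $\psi(z)=z$ on $[0,1]$ and $\psi(z)=\exp(\frac12\int_1^z\sqrt{V_k})$ on $[1,z_*]$, and keep $\psi$ constant afterwards. As a function of $x$ it is Lipschitz and vanishes on $\partial B_1$. We may therefore test the equation with $\psi^2U_k\cos(k\cdot\xi)$. Discarding the nonnegative term $|\nabla_y(\psi U_k)|^2$, and integrating against $\rho^2dy$, we obtain

$$\frac12\int W_k\psi^2U_k^2\le\int\psi'(z)^2|\nabla_yz|^2U_k^2\le\int\frac{\psi'(z)^2}{V_k}W_kU_k^2.$$

The quotient $\psi'^2/V_k$ is at most $\psi^2/4$ for $z\ge1$ and at most $1/2$ for $z\le1$. Hence

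$$\psi(z_*)^2\int_{z\ge z_*}W_kU_k^2\le2\int_{z\le1}W_kU_k^2.$$

The integral $\int_1^{z_*}\sqrt{V_k}$ dominates both $|k_1|(e^{-1}-e^{-z_*})$ and $|k_2|(e^{z_*}-e)$, and so dominates their geometric mean. Since $|k_1k_2|\ge1$,

$$\log\big(\psi(z_*)^2\big)\ge2\sinh\frac{z_*-1}2\ge\tfrac12\sigma^{-\beta/2}-1.$$

This bound is uniform in $k\ne0$. Summing over $k$ and using the bounds on $a$ proves (22). ∎

**Lemma 8 (Testing ordered tensors).** *Let $\mu=1/|D|$, and suppose that $S$ and $S+H$ satisfy (1), with $H\ge0$. Let $(\kappa_k,u_k)$ belong to $S$, and put $H[u]=\int\nabla u^TH\nabla u\,dx$. If*

$$\sum_k\kappa_k^2H[u_k]\le(2\Delta N^2)^{-1}, \tag{23}$$

*then every estimator has $L^2(E)$ risk at least $\|H\|_{L^2(E)}/4$ at one of the two tensors.*

*Proof.* Let $P'$ be the transition operator for $S+H$. The min-max principle gives $\|P'\|_{HS}\le\|P\|_{HS}$. Jensen's inequality, applied to the spectral measure of $u_k$ for the second generator, gives $\langle u_k,P'u_k\rangle_\mu\ge\kappa_ke^{-\Delta H[u_k]}$. Therefore

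$$\|P-P'\|_{HS}^2\le2\sum_k\kappa_k\big(\kappa_k-\langle u_k,P'u_k\rangle_\mu\big)\le2\Delta\sum_k\kappa_k^2H[u_k]\le N^{-2}.$$

Both chains preserve $\mu$. Replacing their transition densities one at a time bounds the $L^1$ distance between the two sample densities by $N\|P-P'\|_{HS}\le1$. The minimum of those densities thus has integral at least $1/2$. By the triangle inequality, the two risks sum to at least $\|H\|_{L^2(E)}/2$. ∎

Both lower bounds use $\ell_1=K_1\ell$ and the smooth tensor $H_0=\chi vv^T$, where $v=(-x_2,x_1,0,\dots,0)^T$. We have $0\le H_0\le I$. Since $v$ is tangent to the spheres,

$$\nabla u^TH_0(x/t)\nabla u\le1_{B_t}\,\rho^{-2}|\nabla_\omega u|^2. \tag{24}$$

*Proof of Theorem 3(a).* The upper bound is Theorem 2(b). For the lower bound, put $G=\chi(\cdot/2)(S_\beta-I)$. This tensor is bounded, compactly supported and in $W^{1,p}$ for every $p<2$. Thus $\|G(\cdot+v)-G\|_2^2\lesssim|v|^p$, and $G\in H^s(\mathbb R^d)$ for every $s<1$. Set

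$$\Gamma=3\Delta^{-1}\log N,\quad\delta=(\ell_1|D|/\Gamma)^{1/2},\quad\sigma=(6\log N)^{-2/\beta},\quad J=\lfloor\vartheta\delta^{2s-d}\rfloor,$$

with a small fixed $\vartheta>0$. Since $J\delta^d\to0$, for large $N$ we can place $J$ disjoint balls $B(x_i,2\delta)$ in $E$. Define

$$S=\ell_1\Big(I+\sum_iG\Big(\frac{\cdot-x_i}\delta\Big)\Big),\qquad H=\ell_1\sum_iH_0\Big(\frac{\cdot-x_i}{\sigma\delta}\Big).$$

By (21), $\ell I\le S\le S+H\le2K_1^2\beta^2\ell I=\Lambda I$.

Functions with disjoint supports satisfy $|\sum_i(f_i(x)-f_i(x'))|^2\le2\sum_i|f_i(x)-f_i(x')|^2$. The double-integral formula for the $H^s$ norm therefore gives

$$\|S-\ell_1I\|_{H^s}^2+\|H\|_{H^s}^2\lesssim J\delta^{d-2s}\le\vartheta.$$

For small $\vartheta$, both tensors belong to $\Theta_0(s,R)$.

The function $u_k(x_i+\delta\,\cdot)$ solves the equation of Proposition 7 with $\lambda=\gamma_k/\Gamma$. If $\gamma_k\le\Gamma$, sum (22) and (24) over the balls to obtain $H[u_k]\lesssim N^{-3}\gamma_k$. If $\gamma_k>\Gamma$, then $H[u_k]\lesssim\gamma_k$ and $\kappa_k\le N^{-3}$. By (11), the sum in (23) is $O(N^{-3})$. Lemma 8 now gives

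$$\mathcal M_N(s)\gtrsim\|H\|_2\asymp\big(J(\sigma\delta)^d\big)^{1/2}\asymp\delta^s\sigma^{d/2}\asymp(\log N)^{-s/2-d/\beta}.\qquad∎$$

*Proof of Theorem 3(b).* We use (20) with $\beta=1$ and remove all its singularities except the origin.

Average $a$ and $b$ over translations of $z$ and rotations of $\mathbb S^2$, using smooth approximate identities. This gives smooth periodic fields $a_j,b_j$ with the same bounds and with $\operatorname{div}_\omega b_j=0$. Along a subsequence they converge almost everywhere to $a,b$. Let $S[a_j,b_j]$ be the corresponding tensor (20).

Choose a smooth function $\chi_j$ of $\rho/|x|$, with values in $[0,1]$, that vanishes below $1/(2j)$ and equals one from $1/j$ on. Put

$$S^j=\chi_jS[a_j,b_j]+(1-\chi_j)I.$$

This tensor is smooth on $\mathbb R^d\setminus\{0\}$, satisfies (21) with $\beta=1$, and is invariant under dilation by $\sigma_0=e^{-z_0}$. Moreover $S^j\to S_1$ almost everywhere.

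Let $\bar u(y)$ be the average of $u$ over $\omega$. Averaging preserves $H^1(B_1)$ and $H_0^1(B_1)$. Since $\operatorname{div}_\omega b_j=0$,

$$\int_{B_1}\nabla u^TS^j\nabla\bar f=\int_{B_1}\nabla\bar u\cdot\nabla\bar f=\int_{B_1}\nabla\bar u^TS^j\nabla f.$$

Thus, if $u$ solves $-\operatorname{div}(S^j\nabla u)=\lambda u$, so does $u-\bar u$.

Fix an integer $n>2$. We claim that there are an index $j$ and a positive integer power $\sigma$ of $\sigma_0$ such that every solution $u\in H^1(B_1)$ with $\bar u=0$ and $0\le\lambda\le1$ satisfies

$$\int_{B_\sigma}u^2\le\sigma^n\int_{B_1}u^2. \tag{25}$$

First consider such a solution for $S_1$, allowing $u\in H^1_{\rm loc}(B_1)\cap L^2(B_1)$. Combine the Poincaré inequality on $\mathbb S^2$, Proposition 7 rescaled to $B_{\sigma_0}$, and Caccioppoli's inequality. For small $\sigma$ they give

$$\int_{B_\sigma}u^2\lesssim\exp\big(-\tfrac12(\sigma/\sigma_0)^{-1/2}\big)\int_{B_1}u^2.$$

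Choose $\sigma$ so that the factor, including its constant, is at most $\sigma^n/2$.

If (25) failed for every $j$, there would be counterexamples $(u_j,\lambda_j)$ with $\|u_j\|_{L^2(B_1)}=1$. By Caccioppoli's inequality, a subsequence converges weakly in $H^1_{\rm loc}$ and strongly in $L^2_{\rm loc}$, and $\lambda_j$ converges. The coefficients converge boundedly almost everywhere, so the limit $u$ is a solution for $S_1$. It satisfies $\bar u=0$, $\int_{B_1}u^2\le1$ and $\int_{B_\sigma}u^2\ge\sigma^n$. This contradicts the choice of $\sigma$ and proves the claim. From now on constants may depend on $n$.

For arbitrary $\lambda\ge0$, dilation invariance lets us apply (25) at every scale $\sigma^i\le(1+\lambda)^{-1/2}$. Iteration gives, for every solution and $0<t\le1$,

$$\int_{B_t}(u-\bar u)^2\lesssim\big(t\sqrt{1+\lambda}\big)^n\int_{B_1}u^2.$$

One more use of Caccioppoli's inequality yields

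$$\int_{B_t}\rho^{-2}|\nabla_\omega u|^2\lesssim t^{n-2}(1+\lambda)^{n/2+1}\int_{B_1}u^2,\qquad t\le\tfrac12. \tag{26}$$

Put $G=\chi(\cdot/2)(S^j-I)$. Dilation invariance gives $|\nabla^iG(x)|\lesssim|x|^{-i}$ for each $i$. A smooth dyadic piece of $G$ at radius $2^{-l}$ therefore has $H^s$ norm $O(2^{-l(d/2-s)})$. Hence $G\in H^s$ for $s<d/2$.

Let $x_0$ be the centre of $E$, and set

$$S=\ell_1\Big(I+G\Big(\frac{\cdot-x_0}\delta\Big)\Big),\qquad H=\ell_1H_0\Big(\frac{\cdot-x_0}{t\delta}\Big),\qquad t=N^{-3/(n-2)}.$$

Fix $\delta$ so small that $B(x_0,2\delta)\subset E$ and $\|S-\ell_1I\|_{H^s}\le R/2$. Since $\|H\|_{H^s}\to0$, both $S$ and $S+H$ lie in $\Theta_0(s,R)$ for large $N$. By (24), (26) and (11), the sum in (23) is $O(t^{n-2})=O(N^{-3})$. Lemma 8 gives

$$\mathcal M_N(s)\gtrsim t^{d/2}=N^{-3d/(2n-4)}.$$

Since $n$ is arbitrary, (b) follows. ∎

The tensors in this last proof are smooth except at one known point.

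## 6 Algebraic recovery of Hölder tensors

Now let $d\ge2$ and the ellipticity ratio be arbitrary, and assume $\|S\|_{C^\alpha}+\|\mu\|_{C^\alpha}\le R$. Fix a compact neighborhood $E'\subset D$ of $E$, and an exponent $\alpha'\in(0,\alpha)$ for which (10) holds. Let $\mathcal T$ be the unit ball of the $C^{1,\alpha}$ functions supported in $E'$. Let $\zeta_\tau$ be a standard mollifier supported in $B_\tau$. In contrast with Section 5, a fixed spectral band now suffices.

**Proposition 9 (Stability from a fixed band).** *There are $\Gamma$ and $\tau_0>0$, uniform over this class, such that every symmetric $H$ with $\|H\|_{C^\alpha}\le2R$ satisfies, for $0<\tau\le\tau_0$,*

$$\sup_E|H|\lesssim\tau^{\alpha'}+\tau^{-d-2}\sup_{\varphi\in\mathcal T}\Big(\sum_{\gamma_k\le\Gamma}\Big(\int\nabla u_k^TH\nabla\varphi\Big)^2\Big)^{1/2}. \tag{27}$$

*Proof.* Translate a given point of $E$ to the origin. On a small closed ball $\overline B_{r_0}\subset E'$, solve $\operatorname{div}(S\nabla F_i)=0$ with boundary values $y_i$. The difference $F_i-y_i$ has zero boundary values and source $-\operatorname{div}((S-S(0))e_i)$. The global $C^{1,\alpha}$ estimate [18, Theorems 8.16, 8.33 and 8.34], after scaling, gives

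$$\|\nabla F-I\|_\infty+r_0^\alpha[\nabla F]_\alpha\lesssim r_0^\alpha.$$

Fix a uniform $r_0$ for which $\|\nabla F-I\|_\infty\le1/2$, and subtract $F(0)$ from $F$. Then $F$ is a $C^{1,\alpha}$ diffeomorphism onto a set containing $B_{r_0/2}$. For functions and tensors write

$$\widetilde w=w\circ F^{-1},\qquad\widetilde H=\frac{\nabla F\,H\,\nabla F^T}{\det\nabla F}\circ F^{-1}.$$

The tensor $\widetilde S$ is $C^\alpha$ and uniformly elliptic. It is weakly divergence-free because the new coordinates are harmonic. Hence $\operatorname{div}(\widetilde S\nabla W)=\widetilde S:\nabla^2W$ for $W\in C^2$.

If $w$ belongs to the domain of $A$ and $w,Aw\in C^{\alpha'}(E')$, it follows that

$$\|\widetilde w\|_{C^{2,\alpha'}(B_{r_0/4})}\lesssim\|w\|_{C(E')}+\|Aw\|_{C^{\alpha'}(E')}. \tag{28}$$

To see this, solve $\widetilde S:\nabla^2W=-(\mu Aw/\det\nabla F)\circ F^{-1}$ classically on $B_{r_0/3}$ with boundary values $\widetilde w$ [18, Theorem 6.13]. The weak maximum principle for the divergence-form equation gives $W=\widetilde w$. The interior Schauder estimate then gives (28).

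For a polynomial $p$ of degree at most two, let $f=(\chi(2\,\cdot/r_0)p)\circ F$, extended by zero. The nondivergence formula shows that $f$ lies in the domain of $A$, and that $f$ and $Af$ have $C^\alpha(\overline D)$ norms $O(|p|)$. Here $|p|$ is any fixed norm on these polynomials.

For $g\in C^\alpha(\overline D)$, the Gaussian bound in (10) gives $\|e^{-tA}g-g\|_\infty\lesssim t^{\alpha/2}\|g\|_{C^\alpha}$. Apply the Hölder bound in (10) to $e^{-2tA}g-e^{-tA}g=e^{-tA}(e^{-tA}g-g)$, and sum over dyadic times. The result is

$$\|e^{-tA}g-g\|_{C^{\alpha'}(E')}\lesssim t^{(\alpha-\alpha')/2}\|g\|_{C^\alpha}.$$

By (10), $e^{-tA/2}$ maps $L^2(\mu)$ boundedly into $C^{\alpha'}(E')$. Thus, with a constant $K_t$ uniform over the class,

$$\|1_{(\Gamma,\infty)}(A)e^{-tA}g\|_{C^{\alpha'}(E')}\le K_te^{-t\Gamma/2}\|g\|_\mu.$$

Set $w_p=1_{[0,\Gamma]}(A)e^{-tA}f$. Apply the last two bounds to $g=f$ and $g=Af$, and apply (28) to $w_p-f$. Choose first $t$ small and then $\Gamma$ large. The linear map sending $p$ to the second-order Taylor polynomial of $\widetilde w_p$ at zero is then within $1/2$ of the identity, and has a uniformly bounded inverse.

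Consequently, for each symmetric matrix $M$ with $|M|=1$, there is $w\in\operatorname{span}\{u_k:\gamma_k\le\Gamma\}$ such that

$$\|w\|_\mu\lesssim1,\qquad\nabla\widetilde w(y)=My+O(|y|^{1+\alpha'})\quad\text{on }B_{r_0/4}.$$

For $\tau\le\tau_0=r_0/4$, take $\varphi=\zeta_\tau\circ F$. Its $C^{1,\alpha}$ norm is $O(\tau^{-d-2})$, and

$$\int\nabla w^TH\nabla\varphi=\int\nabla\widetilde w^T\widetilde H\nabla\zeta_\tau=-\widetilde H(0):M+O(\tau^{\alpha'}).$$

Since $|\widetilde H(0)|\asymp|H(0)|$, the Cauchy–Schwarz inequality and maximization over $M$ prove (27). ∎

*Proof of Theorem 3(c).* By Sobolev embedding, it suffices to prove the statement for Hölder classes. Take $h=1$ in (6). For symmetric $Z$ with $\|Z\|_{C^\alpha}\le R$ and $\varphi\in\mathcal T$, put $V_{Z,\varphi}=\zeta_{\eta^{1/6}}*(Z\nabla\varphi)$. For large $N$ this field is compactly supported in $D$, and

$$\|V_{Z,\varphi}-Z\nabla\varphi\|_2\lesssim\eta^{\alpha/6},\qquad\|\operatorname{div}V_{Z,\varphi}\|_2\lesssim\eta^{-1/6}.$$

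Choose a finite $\eta$-net of this $C^\alpha$ ball in the supremum norm. Let $\check S$ be the first element of the net that minimizes

$$\sup_{\varphi\in\mathcal T}\widehat{\mathcal R}(\operatorname{div}V_{Z,\varphi},\varphi).$$

It depends on the data only through the counts (5), so it is measurable.

On $\Omega_N$, the error in (12) is $O(\eta^{1/6})$ for all these pairs. By (15), the criterion is $O(\eta^{\alpha/6})$ at a net point nearest to $S$, and hence also at $\check S$. The lower inequality in (12) now gives

$$\sup_{\varphi\in\mathcal T}\mathcal R_{2\epsilon}(\operatorname{div}V_{\check S,\varphi},\varphi)\lesssim\eta^{\alpha/6}.$$

For large $N$, this residual contains every mode with $\gamma_k\le\Gamma$, with weight at least $(1+\Gamma)^{-1}$. Use (17), and replace $V_{\check S,\varphi}$ by $\check S\nabla\varphi$ using the Bessel bound from the proof of (15). It follows that the supremum on the right of (27) is $O(\eta^{\alpha/6})$ for $H=S-\check S$.

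Choosing $\tau^{d+2+\alpha'}=\eta^{\alpha/6}$ gives $\sup_E|\check S-S|\lesssim N^{-q}$ on $\Omega_N$, with

$$q=\frac{\alpha\alpha'}{6(6d+3)(d+2+\alpha')}>0.$$

Off $\Omega_N$ the error is at most $2R$, so the same bound holds in expectation. ∎

The exponent $q$ is not optimized. Its positivity is all that is needed to locate the threshold in Theorem 3.

**Review status.** This paper was written by an AI system. It has not been refereed or formally verified.

## References

[1] Unrefereed preprint on spectral estimation of a smooth diffusion tensor, Theorem 2, "Fixed-lag tensor consistency". The author and title were omitted from the copy available to us.

[2] M. Reiß, joint work with J. Chorowski, E. Gobet and M. Hoffmann, contribution to Oberwolfach Report 24/2017, pp. 1507–1509, as cited in [1].

[3] L. P. Hansen and J. A. Scheinkman, Back to the future: generating moment implications for continuous-time Markov processes, *Econometrica* 63 (1995).

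[4] E. Gobet, M. Hoffmann and M. Reiß, Nonparametric estimation of scalar diffusions based on low frequency data, *Ann. Statist.* 32 (2004).

[5] R. Nickl, Consistent inference for diffusions from low frequency measurements, *Ann. Statist.* 52 (2024).

[6] G. S. Alberti, D. Barnes, A. Jambhale and R. Nickl, On low frequency inference for diffusions without the hot spots conjecture, arXiv:2410.19393.

[7] D. Crommelin and E. Vanden-Eijnden, Diffusion estimation from multiscale data by operator eigenpairs, *Multiscale Model. Simul.* 9 (2011).

[8] F. Nüske, L. Boninsegna and C. Clementi, Coarse-graining molecular systems by spectral matching, arXiv:1904.07177.

[9] M. Sarich, F. Noé and C. Schütte, On the approximation quality of Markov state models, *Multiscale Model. Simul.* 8 (2010).

[10] K. Deckelnick and M. Hinze, Identification of matrix parameters in elliptic PDEs, *Control Cybernet.* 40 (2011).

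[11] A. Bonito, A. Cohen, R. DeVore, G. Petrova and G. Welper, Diffusion coefficients estimation for elliptic partial differential equations, *SIAM J. Math. Anal.* 49 (2017).

[12] A. V. Bolsinov, H. R. Dullin and A. P. Veselov, Spectra of Sol-manifolds: arithmetic and quantum monodromy, *Comm. Math. Phys.* 264 (2006).

[13] S. Krymskii, A. Logunov and F. Pagano, Eigenfunctions with double exponential rate of localization, arXiv:2501.15354.

[14] H. Owhadi and L. Zhang, Metric-based upscaling, *Comm. Pure Appl. Math.* 60 (2007).

[15] P. Gyrya and L. Saloff-Coste, *Neumann and Dirichlet Heat Kernels in Inner Uniform Domains*, Astérisque 336 (2011).

[16] P. W. Glynn and D. Ormoneit, Hoeffding's inequality for uniformly ergodic Markov chains, *Statist. Probab. Lett.* 56 (2002).

[17] J. Moser, On the volume elements on a manifold, *Trans. Amer. Math. Soc.* 120 (1965).

[18] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer, 1983.
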